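\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=2.7cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\gib}{\pi_\varepsilon}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dt}{\Delta t}
\DeclareMathOperator{\Cov}{Cov}

\title{Thermal Discretizations of Modern Hopfield Retrieval Dynamics:\\
Relative Error Bounds, Memory Lifetimes, and Escape Rates}
\author{Claude}
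\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
At temperature $\eps$, retrieval in a modern Hopfield network is a Langevin diffusion, and memories are lost through exponentially rare events. We show that an explicit scheme with one softmax evaluation per step reproduces escape probabilities with small \emph{relative} error. The scheme, defined for $\eps=1/(n\beta)$ with $n$ a positive integer, is relaxed attention applied to the mean of $n$ sampled patterns, plus Gaussian noise. Let $a$ be the maximal softmax curvature and let $a\dt<2$. Draw the query from the Gibbs measure conditioned on any Borel set. Then the probabilities of leaving that set within $k$ steps, for the scheme and for the diffusion observed on the same time grid, agree within the factor $(1-a\dt/2)^{-1}$. This factor is independent of $k$ and of the temperature, and no separation of the patterns is assumed. Constant-factor bounds hold for all relaxation parameters $0<\theta<2$. The proximal sampler obeys a similar theorem at every temperature when $(a-1)\dt<1$, and this threshold is sharp. At low temperature we treat individual queries in the energy cell of a nondegenerate minimizer, and for Morse energies we find the exact Eyring--Kramers correction at fixed step size. Adding only isotropic Gaussian noise to relaxed attention gives exponentially wrong probabilities, unless all patterns coincide.
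\end{abstract}

\section{Introduction}\label{sec:intro}

A modern Hopfield network recalls one of the patterns $\xi_1,\dots,\xi_N\in\R^d$ by lowering the energy $E(x)=\frac12\|x\|^2-\beta^{-1}\log\sum_\mu e^{\beta\xi_\mu^\top x}$. A gradient step of unit length on $E$ is the attention update \citep{ramsauer}. \citet{villatoro} asked whether a time discretization assigns queries to the same memories as the continuous dynamics. He proved that it does on \emph{energy cells}, the components of sublevel sets whose only critical point is a local minimizer. His theorem covers the relaxed attention maps $\Psi_\theta=\mathrm{id}-\theta\nabla E$ for $0<\theta<2$ and implicit Euler in its uniqueness regime. It stops at the escape energy, where a cell first meets another critical point, and a quantitative comparison above that level is left open.

This paper gives such a comparison for the network at positive temperature,
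\begin{equation}\label{eq:sde}
dx_t=-\nabla E(x_t)\,dt+\sqrt{2\eps}\,dw_t .
\end{equation}
Here every trajectory eventually rises above the escape energy. What a discretization should preserve is the probability that a memory is lost by a given time, and the probability of reaching one memory before another. Over a fixed time the first of these is exponentially small in $1/\eps$, so an additive error of order $\dt$ says nothing about it. Over a lifetime, the constants of finite-time error estimates are of no use. One needs a relative error bound that is uniform in time and temperature.

Theorem~\ref{thm:main} is such a bound. It concerns the scheme
\[
x^{k+1}=(1-\theta)\,x^k+\frac{\theta}{n}\sum_{i=1}^n\xi_{\mu_i}+\sqrt{\eps\,\theta(2-\theta)}\;Z,\qquad \eps=\frac1{n\beta},
\]
where the $\mu_i$ are drawn from the softmax at $x^k$ and $Z$ is standard Gaussian. We call it \emph{thermal attention}. Put $\theta=1-e^{-\dt}$ and $a=\sup_x\|I-\nabla^2E(x)\|$, and assume $a\dt<2$. For every Borel set $B$, a query drawn from the Gibbs measure conditioned on $B$, and every $k\ge1$,
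\begin{equation}\label{eq:headline}
1-\frac{a\dt}2\;\le\;\frac{\PP(x^j\notin B\text{ for some }j\le k)}{\PP(x_{j\dt}\notin B\text{ for some }j\le k)}\;\le\;\Big(1-\frac{a\dt}2\Big)^{-1},
\end{equation}
provided neither $B$ nor its complement is a null set. The set may be a cell, a whole basin, or a union of basins. The patterns are arbitrary, and they, $\beta$, $N$ and $d$ enter only through $a$. The theorem also compares mean lifetimes, retrieval probabilities, committor functions and relaxation rates. With a different factor it holds for the thermal form of implicit Euler, at every temperature and throughout the uniqueness regime.

The proof has two parts. First, the diffusion and thermal attention are both projections of one Ornstein--Uhlenbeck process on a larger space: the diffusion projects its generator, and the scheme projects its semigroup. It follows that their one-step Dirichlet forms agree to relative error $a\dt/2$ on every square-integrable function (Theorem~\ref{thm:explicit}). Second, a relative error of this kind does not grow under iteration (Lemma~\ref{lem:power}).

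The remaining results describe the range of this principle. For every $\theta\in(0,2)$, including the attention value $\theta=1$, the ratio in \eqref{eq:headline} with $\dt=\theta$ is at most $12$ and is bounded below in terms of $\theta$ and $a$ (Theorem~\ref{thm:window}). Neither the sampling of patterns nor the step restriction of the implicit scheme can be dropped (Section~\ref{sec:failure}). As $\eps\to0$, the Gibbs query may be replaced by any fixed query in the cell of a nondegenerate minimizer, at the price of an additive $o(1)$ (Corollary~\ref{cor:query}). For Morse energies, a saddle with unstable curvature $\gamma$ is crossed as if each step lasted a time $\gamma^{-1}\log(1+\theta\gamma)$ (Theorem~\ref{thm:kramers}). We do not estimate the deformation of the deterministic basins.

\paragraph{Related work.}
\citet{alswaidan} introduced stochastic attention, the Euler--Maruyama scheme for \eqref{eq:sde} at $\eps=1/\beta$, with a quantitative convergence guarantee in the convex regime. Proposition~\ref{prop:gauss} shows that Euler--Maruyama satisfies no bound like \eqref{eq:headline} uniformly in $\eps$. Thermal attention combines three known devices: data augmentation \citep{tanner,liu}, replication of the latent variable to lower the temperature \citep{doucet}, and the relaxed Gaussian update of \citet{adler}. Its reversibility is therefore standard. Our contribution is its accuracy as an integrator.

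The classical weak error bounds are additive, whether for smooth observables \citep{talay}, for killed diffusions \citep{gobet}, or uniformly in time under derivative decay \citep{crisan}. Metropolized integrators preserve the Gibbs measure and are accurate on finite time intervals \citep{bourabee}. \citet{bony} prove a Kramers law for reversible random walks whose step vanishes with the temperature, whereas our step is fixed. Our implicit scheme is the proximal sampler of \citet{lee}. \citet{chen} bound its convergence rate by the Poincar\'e constant, which is a one-sided comparison of one eigenvalue. Our proof for it uses the heat-flow transport of \citet{kim}, which \citet{klartag} applied to spectra of log-concave measures.

Comparison of Dirichlet forms is a classical tool \citep{diaconis}, and stability of spectral approximation under powers is known for random walks on graphs \citep{murtagh,ahmadinejad}. Lemma~\ref{lem:power} is a version of this with no loss in the constant. We know of no earlier two-sided relative error bound between a fixed-step scheme and a multistable diffusion that is uniform in the set, the horizon and the temperature.

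\section{Two thermal integrators for memory retrieval}\label{sec:framework}

\subsection{The retrieval diffusion and its Gibbs measure}

Let $X=(\xi_1,\dots,\xi_N)$ and $p(x)=\operatorname{softmax}(\beta X^\top x)$. Then $\nabla E(x)=x-Xp(x)$ and $\nabla^2E=I-A$, where $A=\beta X(\operatorname{diag}p-pp^\top)X^\top\succeq0$. We set
\[
a=\sup_x\|A(x)\|,\qquad \nu=a-1,\qquad\text{so that}\qquad -\nu I\preceq\nabla^2E\preceq I .
\]
Since $A/\beta$ is the covariance of a random pattern, $a\le\frac\beta4\max_{\mu,\mu'}\|\xi_\mu-\xi_{\mu'}\|^2$. The number $\nu$ is the best one-sided Lipschitz constant of $-\nabla E$, and $\nu\dt<1$ is the uniqueness regime of implicit Euler.

Let $\gib\propto e^{-E/\eps}dx$ be the Gibbs probability measure. For functions, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2(\gib)$. The transition operator of \eqref{eq:sde} is $S_t=e^{-tL}$, where
\[
L=-\eps\Delta+\nabla E\cdot\nabla,\qquad \cE(f)=\|L^{1/2}f\|^2=\eps\int|\nabla f|^2\,d\gib .
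\]
The operator $L$ is self-adjoint, with core $C_c^\infty$, form domain $H^1(\gib)$ and discrete spectrum $0=\lambda_0<\lambda_1\le\cdots$ \citep[Corollaries 3.2.2 and 4.10.9]{bgl}.

\begin{definition}[Relative closeness]
For a self-adjoint contraction $K$, let $\cD_K(f,g)=\langle f,(I-K)g\rangle$ and $\cD_K(f)=\cD_K(f,f)$. For $\Gamma\ge1$ we write $K\approx_\Gamma S$ if
$\Gamma^{-1}\cD_S(f)\le\cD_K(f)\le\Gamma\,\cD_S(f)$ for all $f$.
\end{definition}

If $K$ is a Markov kernel, $\PP^K_x$ denotes the law of the chain $(x^k)$ started at $x$, and $\PP^K_B$ its law when $x^0\sim\gib(\cdot\mid B)$. The exit time is $\tau_B=\min\{k:x^k\notin B\}$. For $K=S_{\dt}$ the chain is the diffusion observed at the times $k\dt$.

\subsection{The schemes}

\begin{definition}[Thermal schemes]
Let $Z$ be a standard Gaussian vector, independent of everything else.
\begin{enumerate}
\item[(a)] \emph{Thermal attention} $P_\theta$ is defined for $\theta\in(0,2)$ and $\eps=1/(n\beta)$, $n\in\{1,2,\dots\}$. Draw $\mu_1,\dots,\mu_n$ independently from $p(x)$, let $m=\frac1n\sum_i\xi_{\mu_i}$, and set
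\[
x^+=(1-\theta)x+\theta m+\sqrt{\eps\theta(2-\theta)}\,Z .
\]
\item[(b)] The \emph{proximal sampler} $R_{\dt}$ is defined for all $\dt,\eps>0$. Let $y=x+\sqrt{\eps\dt}\,Z$, and draw $x^+$ from the density proportional to $\exp\big(-[E(x^+)+\frac1{2\dt}\|x^+-y\|^2]/\eps\big)$.
\end{enumerate}
\end{definition}

A step of $P_\theta$ has mean $\Psi_\theta(x)$ and tends to $\Psi_\theta(x)$ as $n\to\infty$. It requires one softmax, one multinomial draw and the two matrix--vector products of attention. The scheme $R_{\dt}$ samples from the functional that implicit Euler minimizes. Whenever $P_\theta$ appears, $\eps$ is of the form $1/(n\beta)$.

For $\omega=(\mu_1,\dots,\mu_n)$ write $m_\omega=\frac1n\sum_i\xi_{\mu_i}$. Expanding the $n$-th power gives
\begin{equation}\label{eq:mixture}
e^{-E(x)/\eps}=e^{-\|x\|^2/2\eps}\Big(\sum_\mu e^{\beta\xi_\mu^\top x}\Big)^n=\sum_\omega e^{\|m_\omega\|^2/2\eps}\,e^{-\|x-m_\omega\|^2/2\eps}.
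\end{equation}
The summands define a probability law $\hat\pi$ of $(x,\omega)$ with first marginal $\gib$. Given $\omega$, the point $x$ has law $\mathcal N(m_\omega,\eps I)$. Given $x$, the indices are independent with law $p(x)$, so that
\begin{equation}\label{eq:moments}
\EE[m\mid x]=Xp(x),\qquad \Cov(m\mid x)=\eps A(x),\qquad \nabla_x\log\hat\pi(\omega\mid x)=\frac{m_\omega-Xp(x)}{\eps}.
\end{equation}
Let $J:L^2(\gib)\to L^2(\hat\pi)$ be the isometric inclusion. Its adjoint is $J^*=\EE[\,\cdot\mid x]$. Let $\hat L=-\eps\Delta+(x-m_\omega)\cdot\nabla$ act on $L^2(\hat\pi)$. For each $\omega$ this is an Ornstein--Uhlenbeck operator. Its eigenvalues are $j=0,1,2,\dots$, and the eigenfunctions are the Hermite polynomials of degree $j$.

\begin{lemma}[Projection structure]\label{lem:structure}
\begin{enumerate}
\item[\textup{(a)}] $P_\theta=J^*(1-\theta)^{\hat L}J$, with $0^0=1$. In particular $P_\theta$ is reversible for $\gib$, and $\min\{0,1-\theta\}I\preceq P_\theta\preceq I$.
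\item[\textup{(b)}] $J$ maps the domain of $L$ into that of $\hat L$. On that domain, $W=\hat LJ-JL$ satisfies $J^*W=0$ and $\|Wf\|^2\le a\,\cE(f)$.
\end{enumerate}
\end{lemma}

\begin{proof}
By Mehler's formula, for $|r|<1$,
\[
r^{\hat L}F(x,\omega)=\EE F\big(m_\omega+r(x-m_\omega)+\sqrt{\eps(1-r^2)}\,Z,\ \omega\big).
\]
Taking $r=1-\theta$ gives (a). For $f\in C_c^\infty$ we have $Wf=(Xp(x)-m_\omega)\cdot\nabla f$, so both claims in (b) follow from \eqref{eq:moments}. They extend to the domain of $L$ because $C_c^\infty$ is a core and $\hat L$ is closed.
\end{proof}

\section{Dirichlet forms of the basic schemes}\label{sec:forms}

\subsection{Thermal attention as an exponential integrator}

\begin{theorem}[One-step relative error]\label{thm:explicit}
Let $\eps=1/(n\beta)$, $\dt>0$ and $\theta=1-e^{-\dt}$. For every $f\in L^2(\gib)$,
\begin{equation}\label{eq:onestep}
\big|\cD_{P_\theta}(f)-\cD_{S_{\dt}}(f)\big|\le\frac{a\dt}2\,\cD_{S_{\dt}}(f).
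\end{equation}
\end{theorem}

\begin{proof}
Write $t=\dt$ and $T_s=e^{-s\hat L}$, so that $P_\theta=J^*T_tJ$. By density we may take $f$ in the domain of $L$. Differentiating $s\mapsto T_{u-s}JS_sf$ gives
\begin{equation}\label{eq:duhamel}
T_uJf=JS_uf-\int_0^uT_{u-s}WS_sf\,ds .
\end{equation}
We use this twice, as in the projection method of \citet{zwanzig}. Pairing \eqref{eq:duhamel} at $u=t$ with $Jf$ yields
\[
\langle f,(P_\theta-S_t)f\rangle=-\int_0^t\langle T_{t-s}Jf,\,WS_sf\rangle\,ds .
\]
Now insert \eqref{eq:duhamel} at $u=t-s$. Its first term contributes nothing, because $J^*W=0$. Hence
\[
\langle f,(P_\theta-S_t)f\rangle=\iint_{s,\sigma\ge0,\ s+\sigma\le t}\langle T_{t-s-\sigma}WS_\sigma f,\,WS_sf\rangle\,d\sigma\,ds .
\]
By Lemma~\ref{lem:structure}(b), the integrand has modulus at most $\frac a2\big(\cE(S_\sigma f)+\cE(S_sf)\big)$. Therefore
\[
|\langle f,(P_\theta-S_t)f\rangle|\le a\int_0^t(t-s)\,\cE(S_sf)\,ds .
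\]
For every $\lambda>0$,
\[
\int_0^t(t-s)\,\lambda e^{-2s\lambda}\,ds=\frac t2\Big(1-e^{-t\lambda}\,\frac{\sinh t\lambda}{t\lambda}\Big)\le\frac t2\big(1-e^{-t\lambda}\big).
\]
Expanding $f$ in eigenfunctions of $L$ completes the proof.
\end{proof}

\subsection{The full relaxation window}

The lower bound in \eqref{eq:onestep} is empty at the attention value $\theta=1$. The next lemma covers all of $(0,2)$.

\begin{lemma}[Interpolation and smoothing]\label{lem:window}
Let $\theta\in(0,2)$, $b=\frac{(1-\theta)^2}{\theta(2-\theta)}$ and $\Lambda=\max\{1,\theta(a+b)\}$.
\begin{enumerate}
\item[\textup{(a)}] For $f,g\in H^1(\gib)$, $\ \cD_{P_\theta}(f,g)=\eps\int_0^\theta\langle P_u\nabla f,\nabla g\rangle\,du$, where $P_u$ acts on each component. In particular $\cD_{P_\theta}(f)\le\theta\,\cE(f)$.
\item[\textup{(b)}] For $f\in L^2(\gib)$, $\ \cE(P_\theta f)\le(a+b)\big(\|f\|^2-\|P_\theta f\|^2\big)$. In particular $P_\theta$ is compact.
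\item[\textup{(c)}] $\frac1{4\Lambda}(I-S_\theta)\preceq I-P_\theta\preceq3\,(I-S_\theta)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $f_j$ be the component of $Jf$ of Hermite degree $j$, and define $g_j$ likewise. The gradient lowers the degree by one, so $\eps\langle P_u\nabla f,\nabla g\rangle=\sum_{j\ge1}j(1-u)^{j-1}\langle f_j,g_j\rangle$. Integrating in $u$ produces the coefficients $1-(1-\theta)^j$. This proves (a).

For (b), let $r=1-\theta$ and $F=r^{\hat L}Jf$. By \eqref{eq:moments},
\[
\nabla P_\theta f=\EE[\nabla F\mid x]+\eps^{-1}\Cov(F,m\mid x).
\]
Since $jr^{2j}\le r^2+\dots+r^{2j}=b(1-r^{2j})$, the first term satisfies
\[
\eps\,\|\EE[\nabla F\mid x]\|^2\le\sum_jjr^{2j}\|f_j\|^2\le b\,(\|f\|^2-\|F\|^2).
\]
For the second, $|\Cov(F,m\mid x)|^2\le\eps a\operatorname{Var}(F\mid x)$, so $\eps$ times its squared norm is at most $a(\|F\|^2-\|P_\theta f\|^2)$. The triangle and Cauchy--Schwarz inequalities give (b).

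For (c), put $G=\theta L(I+\theta L)^{-1}$. Then $G\preceq I-S_\theta\preceq2G$, and
\begin{equation}\label{eq:variational}
\langle f,Gf\rangle=\min_g\big\{\theta\,\cE(g)+\|f-g\|^2\big\}.
\end{equation}
With the minimizing $g$, part (a) and $I-P_\theta\preceq2I$ give
\[
\cD_{P_\theta}(f)^{1/2}\le(\theta\cE(g))^{1/2}+\sqrt2\,\|f-g\|\le\big(3\langle f,Gf\rangle\big)^{1/2}.
\]
With $g=P_\theta f$, part (b) gives $G\preceq\Lambda\big[(I-P_\theta^2)+(I-P_\theta)^2\big]=2\Lambda(I-P_\theta)$.
\end{proof}

\subsection{The implicit scheme}

\begin{theorem}[One-step relative error of the proximal sampler]\label{thm:implicit}
Let $\eps>0$, and let $E$ be any smooth function with $-\nu I\preceq\nabla^2E\preceq I$ and $e^{-E/\eps}$ integrable. If $\nu\dt<1$, then $0\preceq R_{\dt}\preceq I$ and
\[
R_{\dt}\approx_\Gamma S_{\dt},\qquad\Gamma=\max\{1+\dt,\ (1-\nu\dt)^{-1}\}.
\]
\end{theorem}

\begin{proof}
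Write $h=\dt$. Let $x\sim\gib$ and $y_s=x+\sqrt{\eps s}\,Z$ for $0<s\le h$, and denote the density of $y_s$ by $e^{-E_s/\eps}$. Put $Q_sf(y)=\EE[f(x)\mid y_s=y]$. Then $R_h=Q_h^*Q_h$, which gives $0\preceq R_h\preceq I$. It suffices to compare the forms on $f\in C_c^\infty$.

\emph{Step 1: transport to a fixed space.} The conditional law of $x$ given $y_s$ has a potential with Hessian between $(s^{-1}-\nu)I/\eps$ and $(s^{-1}+1)I/\eps$. By the Cram\'er--Rao and Brascamp--Lieb inequalities, its covariance $\Sigma$ lies between $\frac{\eps s}{1+s}I$ and $\frac{\eps s}{1-s\nu}I$. Since $\nabla^2E_s=I/s-\Sigma/(\eps s^2)$,
\[
-\frac{\nu}{1-s\nu}\,I\preceq\nabla^2E_s\preceq\frac1{1+s}\,I .
\]
Also $\nabla E_s=Q_s\nabla E\to\nabla E$ as $s\to0$. Thus $\partial_s\Phi_s=\frac12\nabla E_s\circ\Phi_s$, $\Phi_0=\mathrm{id}$, defines bi-Lipschitz bijections with
\[
(1-s\nu)\|x-x'\|^2\le\|\Phi_s(x)-\Phi_s(x')\|^2\le(1+s)\|x-x'\|^2 .
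\]
The matrix field $M_s=(D\Phi_s^\top D\Phi_s)^{-1}$ therefore lies between $\Gamma^{-1}I$ and $\Gamma I$ almost everywhere. The heat equation for the density of $y_s$ is the continuity equation with velocity $\frac12\nabla E_s$, so $\Phi_s$ carries $\gib$ to the law of $y_s$.

The function $f_s=Q_sf$ is a quotient of two solutions of that heat equation. Hence $\partial_sf_s=\frac\eps2\Delta f_s-\nabla E_s\cdot\nabla f_s$, and $g_s=f_s\circ\Phi_s$ satisfies $\partial_sg_s=\frac12(\eps\Delta f_s-\nabla E_s\cdot\nabla f_s)\circ\Phi_s$. After integration by parts, this is the case $r=1$ of
\begin{equation}\label{eq:parabolic}
\frac d{ds}\langle g_s,\psi\rangle=-\frac12\,\cE^r_s(g_s,\psi),\qquad \cE^r_s(g,\psi)=\eps\int\nabla g\cdot M_s^r\nabla\psi\,d\gib,\qquad\psi\in C_c^\infty,
\end{equation}
where $M_s^r$ is the $r$-th matrix power. Brascamp--Lieb also gives
\[
|\nabla f_s|=\frac{|\Cov(f(x),x\mid y_s)|}{\eps s}\le\frac{\|\nabla f\|_\infty}{1-s\nu}.
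\]
So $g_s$ is bounded in $H^1(\gib)$, and $g_s\to f$ in $L^2(\gib)$ as $s\to0$ by bounded convergence.

\emph{Step 2: interpolation in $r$.} For $r\in[0,1]$, Lions' theorem \citep[Chapter 3]{lions} shows that \eqref{eq:parabolic} is well posed in $L^2(0,h;H^1)\cap H^1(0,h;(H^1)^*)$, for initial data in $L^2$ and sources in $L^2(0,h;(H^1)^*)$. The solution depends smoothly on $r$, since the coefficients do so in $L^\infty$. Let $g_s$ now be the solution with parameter $r$ and $g_0=f$. Write $g_h=U_rf$, where $U_r$ is a contraction, and set
\[
D(r)=\|f\|^2-\|U_rf\|^2=\int_0^h\cE^r_s(g_s,g_s)\,ds .
\]
Then $D(0)=\cD_{S_h}(f)$, and $D(1)=\cD_{R_h}(f)$ by Step 1 and uniqueness.

Let $v_s$ solve the backward adjoint equation with $v_h=g_h$. Differentiating $\langle\partial_rg_s,v_s\rangle$ in $s$ gives $D'(r)=\int_0^h(\partial_r\cE^r_s)(g_s,v_s)\,ds$. With $K=U_r^*U_r$ we have $v_0=Kf$, and so
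\[
\int_0^h\cE^r_s(v_s,v_s)\,ds=\|v_h\|^2-\|v_0\|^2=\langle f,(K-K^2)f\rangle\le\langle f,(I-K)f\rangle=D(r).
\]
Since $\|\log M_s\|\le\log\Gamma$, Cauchy--Schwarz yields $|D'(r)|\le D(r)\log\Gamma$. Integrate over $r\in[0,1]$.
\end{proof}

\section{Discrete versus continuous retrieval}\label{sec:retrieval}

\subsection{The propagation lemma}

\begin{lemma}[Relative errors do not accumulate]\label{lem:power}
Let $0\preceq K,S\preceq I$ be operators on a Hilbert space. If $K\approx_\Gamma S$, then $K^k\approx_\Gamma S^k$ for every $k\ge1$.
\end{lemma}

\begin{proof}
Let $C=(I-S)^{1/2}$. The hypothesis gives $I-K=CMC$ for a self-adjoint $M$ with $\Gamma^{-1}I\preceq M\preceq\Gamma I$; we take $M=I$ on $\ker C$. For $r\in[0,1]$ let $K_r=I-CM^rC$, so that $K_0=S$ and $K_1=K$. Since $M^r\preceq(1-r)I+rM$, we have $0\preceq K_r\preceq I$. Moreover
\[
|\langle g,(\partial_rK_r)g'\rangle|\le\log\Gamma\;\cD_{K_r}(g)^{1/2}\,\cD_{K_r}(g')^{1/2}.
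\]
Fix $f$, and put $D(r)=\langle f,(I-K_r^k)f\rangle$ and $e_j=\cD_{K_r}(K_r^jf)^{1/2}$. The product rule gives
\[
|D'(r)|\le\log\Gamma\sum_{j=0}^{k-1}e_je_{k-1-j}\le\log\Gamma\sum_{j=0}^{k-1}e_j^2 .
\]
Now $e_j^2=\langle f,(I-K_r)K_r^{2j}f\rangle\le\langle f,(I-K_r)K_r^jf\rangle$, and these upper bounds sum to $D(r)$. Hence $|D'|\le D\log\Gamma$, and the claim follows by integration.
\end{proof}

\subsection{Preservation of lifetimes and retrieval probabilities}

Given disjoint Borel sets $B_0$ and $B_1$, the \emph{committor} $q_K(x)$ is the probability under $\PP_x^K$ of visiting $B_1$ before $B_0$. When the sets are cells of two memories, it is the positive-temperature counterpart of the indicator of a basin.

\begin{theorem}[Preservation with relative error]\label{thm:main}
Let the patterns and $\beta>0$ be arbitrary, and let $S=S_{\dt}$. Assume one of the following:
\begin{enumerate}
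\item[\textup{(i)}] $\eps=1/(n\beta)$, $a\dt<2$, $K=P_\theta$ with $\theta=1-e^{-\dt}$, and $\Gamma=(1-a\dt/2)^{-1}$;
\item[\textup{(ii)}] $\eps>0$, $\nu\dt<1$, $K=R_{\dt}$, and $\Gamma=\max\{1+\dt,(1-\nu\dt)^{-1}\}$.
\end{enumerate}
Then the following hold for every $k\ge1$ and every Borel set $B$ of positive measure.
\begin{enumerate}
\item[\textup{(a)}] \textup{(Forgetting)} $\ \Gamma^{-1}\,\PP^S_B(x^k\notin B)\le\PP^K_B(x^k\notin B)\le\Gamma\,\PP^S_B(x^k\notin B)$.
\item[\textup{(b)}] \textup{(Lifetimes)} $\ \Gamma^{-1}\,\PP^S_B(\tau_B\le k)\le\PP^K_B(\tau_B\le k)\le\Gamma\,\PP^S_B(\tau_B\le k)$. The two expectations of $\tau_B$ also agree within the factor $\Gamma$.
\item[\textup{(c)}] \textup{(Retrieval probabilities)} For every countable Borel partition $(B_i)$ of $\R^d$,
\[
\int\sum_i\big[\PP^K_x(x^k\in B_i)-\PP^S_x(x^k\in B_i)\big]^2\,\gib(dx)\le(\Gamma-1)^2\sum_i\gib(B_i)\,\PP^S_{B_i}(x^k\notin B_i).
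\]
The sum on the right is at most one.
\item[\textup{(d)}] \textup{(Committors)} $\ \cD_S(q_K-q_S)\le\Gamma^2(\Gamma-1)^2\,\cD_S(q_S)$ for all disjoint Borel sets $B_0,B_1$.
\item[\textup{(e)}] \textup{(Relaxation rates)} For each $j$, the $j$-th min--max value of $I-K$ agrees with $1-e^{-\dt\lambda_j}$ within the factor $\Gamma$.
\end{enumerate}
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:structure} and Theorems~\ref{thm:explicit} and \ref{thm:implicit}, $0\preceq K\preceq I$ and $K\approx_\Gamma S$. This gives (e). Lemma~\ref{lem:power} gives $K^k\approx_\Gamma S^k$, and (a) follows from $\cD_{K^k}(\one_B)=\gib(B)\,\PP^K_B(x^k\notin B)$.

For (b), consider the killed operators $K_B=\one_BK\one_B$ and $S_B=\one_BS\one_B$ on $L^2(B,\gib)$. Their forms are restrictions of those of $K$ and $S$, so Lemma~\ref{lem:power} applies to them. It remains to note that
\[
\gib(B)\,\PP^K_B(\tau_B\le k)=\cD_{K_B^k}(\one_B)
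\]
and, by the spectral theorem,
\[
\gib(B)\,\EE^K_B\tau_B=\sum_{k\ge0}\langle\one_B,K_B^k\one_B\rangle=\sup_{f\in L^2(B)}\big\{2\langle\one_B,f\rangle-\cD_K(f)\big\}.
\]

For (c), we have $\pm(K^k-S^k)\preceq(\Gamma-1)(I-S^k)$. Hence
\[
|\langle g,(K^k-S^k)f\rangle|\le(\Gamma-1)\,\cD_{S^k}(g)^{1/2}\cD_{S^k}(f)^{1/2}\le(\Gamma-1)\,\|g\|\,\cD_{S^k}(f)^{1/2}.
\]
Thus $\|(K^k-S^k)f\|^2\le(\Gamma-1)^2\cD_{S^k}(f)$. Take $f=\one_{B_i}$ and sum over $i$.

For (d), the function $w=q_K-q_S$ vanishes on $B_0\cup B_1$, while $(I-K)q_K$ and $(I-S)q_S$ vanish outside that set. So $\cD_K(q_K,w)=\cD_S(q_S,w)=0$, and
\[
\Gamma^{-1}\cD_S(w)\le\cD_K(w)=(\cD_S-\cD_K)(q_S,w)\le(\Gamma-1)\,\cD_S(q_S)^{1/2}\cD_S(w)^{1/2}.\qedhere
\]
\end{proof}

\begin{theorem}[The full window]\label{thm:window}
Let $\eps=1/(n\beta)$ and $\theta\in(0,2)$, and let $\Lambda$ be as in Lemma~\ref{lem:window}. For every Borel set $B$ of positive measure and every $k\ge1$,
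\[
\frac{\min\{1,2-\theta\}}{8\Lambda}\;\PP^{S_\theta}_B(\tau_B\le k)\;\le\;\PP^{P_\theta}_B(\tau_B\le k)\;\le\;12\,\PP^{S_\theta}_B(\tau_B\le k).
\]
The same bounds hold for the event $\{x^k\notin B\}$.
\end{theorem}

\begin{proof}
Let $\psi(u)=ku/(1+ku)$ and $c=\min\{1,2-\theta\}$. The function $\psi$ is operator monotone on $[0,\infty)$, and $\psi(Cu)\le C\psi(u)$ for $C\ge1$. For $\rho\in[0,1]$ we have $\psi(1-\rho)\le1-\rho^k\le2\psi(1-\rho)$. For $1-\theta\le\rho<0$ we have $c\,\psi(1-\rho)\le1-\rho^k\le4\psi(1-\rho)$. Let $(K,S)$ be $(P_\theta,S_\theta)$ or the corresponding pair of killed operators. Lemma~\ref{lem:window}(c) gives
\begin{align*}
I-K^k&\preceq4\psi(I-K)\preceq12\,\psi(I-S)\preceq12\,(I-S^k),\\
I-S^k&\preceq2\psi(I-S)\preceq8\Lambda\,\psi(I-K)\preceq(8\Lambda/c)\,(I-K^k).
\end{align*}
Evaluate these forms at $\one_B$.
\end{proof}

The upper bound is the thermal analogue of cell preservation. Whatever $\beta$, $\theta$ and the patterns are, thermal attention does not tunnel out of a set that the diffusion is unlikely to leave.

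\begin{remark}[Other energies]
The proofs for $P_\theta$ so far use only that $\gib$ is a finite mixture of laws $\mathcal N(m_\omega,\eps I)$ with $\Cov(m\mid x)\preceq\eps aI$. They apply to every such mixture, with $m$ drawn from its conditional law. Case (ii) of Theorem~\ref{thm:main}(a)--(d) holds for every energy allowed in Theorem~\ref{thm:implicit}.
\end{remark}

\subsection{Two ways to lose the relative bound}\label{sec:failure}

Sampling the patterns changes the covariance of one step only at order $\theta^2$. Nevertheless it cannot be omitted. In the next statement, $c=2\theta$ is the Euler--Maruyama scheme.

\begin{proposition}[Gaussian noise alone]\label{prop:gauss}
Suppose that the patterns are not all equal. Fix $\theta\in(0,2)$ and $c,t>0$, and let $K$ be the kernel of $x^+=\Psi_\theta(x)+\sqrt{c\eps}\,Z$. There is a ball $O$ such that, for $B=\R^d\setminus O$, the ratio $\PP^K_B(x^1\notin B)/\PP^{S_t}_B(x^1\notin B)$ tends to $0$ or to $\infty$ exponentially in $1/\eps$.
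\end{proposition}

\begin{proof}
If $x^0\sim\gib$, the density of $(x^0,x^1)$ at $(x,y)$ is $(2\pi c\eps)^{-d/2}e^{-F_c(x,y)/\eps}\,\gib(y)$, where
\[
F_c(x,y)=E(x)-E(y)+\frac{\|y-\Psi_\theta(x)\|^2}{2c}.
\]
Put $v=\theta(2-\theta)$, and suppose first that $c>v$. Then $F_c((1-\theta)y,y)=\frac v2(\frac vc-1)\|y\|^2+O(\|y\|)$, which is negative for large $y$. So $F_c\le-\delta<0$ on a product $O'\times O$ of disjoint balls. The event $\{x^0\notin O,\ x^1\in O\}$ then has probability at least $e^{\delta/\eps}\gib(O)$ for small $\eps$. For the diffusion its probability is at most $\gib(O)$.

Now let $c\le v$, so that $F_c\ge F_v$. With $\bar m=Xp(x)$,
\[
E(y)-E(x)=\tfrac12\|y-\bar m\|^2-\tfrac12\|x-\bar m\|^2-\beta^{-1}\mathrm{KL}\big(p(x)\,\|\,p(y)\big).
\]
Completing the square gives
\[
F_v(x,y)=\beta^{-1}\mathrm{KL}\big(p(x)\,\|\,p(y)\big)+\frac{\|x-(1-\theta)y-\theta Xp(x)\|^2}{2v}.
\]
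This vanishes only if $x=\Psi_\theta(y)$ and $p(x)=p(y)$. In that case $\nabla E(y)$ is orthogonal to all differences of patterns, which fails when $y=y_0$ is a large multiple of a nonzero difference. As $F_v$ grows quadratically in $x$, we get $F_c(x,y)\ge\delta(1+\|x\|^2)$ for all $x$ and all $y$ in a small ball $O$ about $y_0$. Hence $x^1\in O$ has probability at most $Ce^{-\delta/\eps}\gib(O)$.

Since $y_0$ is not critical, we may shrink $O$ so that the time-$t$ gradient flow maps $\overline O$ to a set disjoint from $\overline O$. By reversibility, the diffusion then gives the event $\{x^0\notin O,\ x^1\in O\}$ probability $(1-o(1))\gib(O)$.
\end{proof}

Our second example is the \emph{symmetric pair}: $d=1$, patterns $\pm1$ and $\beta>1$. Then $E(x)=\frac12x^2-\beta^{-1}\log(2\cosh\beta x)$ and $a=\beta$. The critical points are two nondegenerate minima and a saddle at $0$, where $E''(0)=-\nu$.

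\begin{proposition}[Tunneling beyond the uniqueness regime]\label{prop:tunnel}
For the symmetric pair, let $B=(0,\infty)$ and $\nu\dt>1$. Then $\PP^{R_{\dt}}_B(x^1\notin B)/\PP^{S_{\dt}}_B(x^1\notin B)$ grows exponentially in $1/\eps$.
\end{proposition}

\begin{proof}
Let $F(x,y)=E(x)-E(0)+(x-y)^2/(2\dt)$. The even function $F(\cdot,0)$ vanishes at $0$ and has negative second derivative there. So there are $\delta>0$ and $x_0>\eta>0$ such that $F\le-2\delta$ whenever $|y|\le\eta$ and $\big||x|-x_0\big|\le\eta$. With $I_\pm(y)=\int_{\pm x>0}e^{-F(x,y)/\eps}dx$,
\[
\cD_{R_{\dt}}(\one_B)=\frac{\gib(0)}{\sqrt{2\pi\eps\dt}}\int\frac{I_+I_-}{I_++I_-}\,dy\ge\gib(0)\,e^{2\delta/\eps}
\]
for small $\eps$, where $\gib(0)$ is the Gibbs density at $0$.

For the diffusion, let $g$ rise linearly from $0$ to $1$ on a fixed interval about $0$ on which $E\ge E(0)-\delta$, and let $g=\one_B$ elsewhere. As in \eqref{eq:variational},
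\[
\cD_{S_{\dt}}(\one_B)\le2\big(\dt\,\cE(g)+\|\one_B-g\|^2\big)\le C\gib(0)\,e^{\delta/\eps}.\qedhere
\]
\end{proof}

\section{The low-temperature limit}\label{sec:low}

In this section the patterns, $\beta$ and $\theta$ are fixed, and $n\to\infty$.

\subsection{Individual queries in an energy cell}

\begin{lemma}[Local Gaussian limit]\label{lem:local}
Let $z$ be a critical point and $Q=\nabla^2E(z)$, and use the variable $y=(x-z)/\sqrt\eps$. For $\theta\in(0,2)$, the kernel $P_\theta$ converges to $\mathcal N\big((I-\theta Q)y,\ 2\theta I-\theta^2Q\big)$. The kernel $S_t$ converges to the time-$t$ kernel of $dy=-Qy\,dt+\sqrt2\,dw$. The convergence is in total variation, uniformly for $y$ in compact sets, and it extends to every fixed power of the kernels.
\end{lemma}

\begin{proof}
Let the starting points converge to $y$. The rescaled mean of $P_\theta$ tends to $(I-\theta Q)y$. By the central limit theorem for bounded triangular arrays, $(m-Xp(x))/\sqrt\eps$ converges in law to $\mathcal N(0,I-Q)$. Convolution with the fixed Gaussian $\mathcal N(0,\theta(2-\theta)I)$ turns this into convergence in total variation.

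For the diffusion, the rescaled drift converges locally uniformly to $-Qy$ and has uniformly linear growth. Girsanov's theorem then gives the claim. Powers follow by tightness.
\end{proof}

\begin{corollary}[Lifetime of a single query]\label{cor:query}
Let $U$ be an energy cell of a minimizer $x^*$ with $\nabla^2E(x^*)\succ0$. Let $B\supseteq U$ be a Borel set such that $x^*$ is the only minimizer of $E$ on $\overline B$; the basin of $x^*$ is an example. In case \textup{(i)} of Theorem~\ref{thm:main}, every $x\in U$ satisfies
\[
\limsup_{n\to\infty}\ \sup_{k\ge1}\ \big|\PP^{P_\theta}_x(\tau_B\le k)-\PP^{S_{\dt}}_x(\tau_B\le k)\big|\le\frac{a\dt}2 .
\]
\end{corollary}

\begin{proof}
Two probabilities that agree within a factor $\Gamma$ differ by at most $1-\Gamma^{-1}$. By Theorem~\ref{thm:main}(b), it therefore suffices to show that the laws of $\tau_B$ under $\PP^K_x$ and $\PP^K_B$ have total variation distance $o(1)$, for $K=P_\theta$ and for $K=S_{\dt}$.

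Let $F$ be $\Psi_\theta$ or the time-$\dt$ gradient flow, respectively. One step from any point $x'$ differs from $F(x')$ by $O(\sqrt\eps)$ in $L^2$. The matrix $DF(x^*)$ is symmetric with spectrum in $(-1,1)$. So there are $q<1$ and a ball $O\subset U$ about $x^*$ on which $\|F(x')-x^*\|\le q\|x'-x^*\|$. From any $x'\in O$, the chain leaves $O$ in one step with probability $O(\eps)$, and
\[
\EE\|x^+-x^*\|^2\le q\|x'-x^*\|^2+C\eps .
\]

The $F$-orbit of $x$ stays in $U$ and converges to $x^*$ \citep[Theorem 4.5 and its proof]{villatoro}. Hence, for a fixed $k_0$, the chain started at $x$ is in $O$ at time $k_0$ and has not left $B$, with probability $1-o(1)$. The same is true under $\PP_B^K$, because $\gib(O\mid B)\to1$.

During the next $\lceil\log\eps/\log q\rceil$ steps, both chains stay in $O$ with probability $1-o(1)$. By the moment bound, their rescaled positions are then tight. The limiting kernels of Lemma~\ref{lem:local} are stable Gaussian autoregressions, whose powers converge to $\mathcal N(0,Q^{-1})$ in total variation, uniformly on compact sets. Given $\delta>0$, a fixed number of further steps therefore brings the two laws within distance $\delta+o(1)$, and an exit from $O$ during these steps has probability $o(1)$. By the Markov property, the laws of $\tau_B$ are within $\delta+o(1)$ of each other. Let $\delta\to0$.
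\end{proof}

\subsection{Escape rates at fixed step size}

Assume that $E$ is a Morse function with $n_0\ge2$ local minima. Let $z_s$ be its saddles of index one. Let $-\gamma_s$ be the negative eigenvalue of $\nabla^2E(z_s)$, with unit eigenvector $e_s$. Fix small disjoint balls $O_s$ about the $z_s$, and smooth cutoffs $0\le\chi_s\le1$ supported in $O_s$ and equal to one near $z_s$. Let $v_s$ be the vector field
\[
\chi_s(x)\,\exp\Big(-\frac{\gamma_s\,(e_s\cdot(x-z_s))^2}{2\eps}\Big)\,e_s,
\]
normalized in $L^2(\gib;\R^d)$.

We use the harmonic approximation of the Witten Laplacian \citep{hs,hkn}, in the following form. There is $c_0>0$ such that, for small $\eps$:
\begin{enumerate}
\item[(H0)] The spectral subspace $V$ of $L$ for $[0,c_0)$ has dimension $n_0$, and $\lambda_{n_0-1}\to0$.
\item[(H1)] The spectral subspace $V'$ for $[0,c_0)$ of the nonnegative operator $L+\nabla^2E$ on vector fields has one dimension for each saddle $z_s$, and $\operatorname{dist}(v_s,V')\to0$.
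\end{enumerate}
The required conditions at infinity hold, since $\nabla^2E$ is bounded and $\|\nabla E\|\to\infty$.

\begin{theorem}[Eyring--Kramers correction]\label{thm:kramers}
Let $E$ be Morse, $\theta\in(0,2)$ and $\eps=1/(n\beta)\to0$. Let $0=\zeta_0\le\zeta_1\le\cdots$ be the min--max values of $I-P_\theta$. For $1\le j<n_0$, $\zeta_j$ is $1+o(1)$ times the $j$-th eigenvalue of the form
\[
\cE_\theta(h)=\sum_s\kappa_s\,\eps\int_{O_s}|\nabla h|^2\,d\gib\quad\text{on }V,\qquad\kappa_s=\frac{\log(1+\theta\gamma_s)}{\gamma_s}.
\]
In particular, if all $\gamma_s$ equal $\gamma$, then $\zeta_j/\lambda_j\to\gamma^{-1}\log(1+\theta\gamma)$.
\end{theorem}

\begin{proof}
\emph{Step 1: the saddle modes.} Fix a saddle, drop the index $s$, and fix $u\in(0,2)$. Put $\rho=1+u\gamma$. Under the limiting kernel $\bar P_u$ of Lemma~\ref{lem:local}, the coordinate $y_1=e\cdot y$ moves to a Gaussian with mean $\rho y_1$ and variance $(\rho^2-1)/\gamma$. A Gaussian integral shows that $w=e^{-\gamma y_1^2/2}$ satisfies $\bar P_uw=w/\rho$.

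The function $E(x)+\gamma(e\cdot(x-z))^2$ has a nondegenerate minimum at $z$. In the variable $y$, the density of $|v|^2\gib$ is therefore bounded by a fixed Gaussian, and it converges to a multiple of $w^2e^{-y\cdot Qy/2}$. Truncating $v$ to $\{\|y\|\le R\}$ thus changes $\langle v,P_u^iv\rangle$ by an amount that tends to zero as $R\to\infty$, uniformly in $\eps$. Apply Lemma~\ref{lem:local} to the truncated field, and then let $R\to\infty$ by monotone convergence. We obtain $\langle v,P_u^iv\rangle\to\rho^{-i}$ for $i=1,2$. Expanding the square gives $\|P_uv-v/\rho\|\to0$. By dominated convergence in $u$, the operator $\mathcal M=\int_0^\theta P_u\,du$ satisfies
\begin{equation}\label{eq:mobility}
\|\mathcal Mv_s-\kappa_sv_s\|\to0 .
\end{equation}

\emph{Step 2: block structure.} Write $\cD=\cD_{P_\theta}$. By Lemma~\ref{lem:window}(a), $\cD(f,g)=\eps\langle\mathcal M\nabla f,\nabla g\rangle$. Since $\nabla L=(L+\nabla^2E)\nabla$, the gradient maps $V$ into $V'$, and it maps $V^\perp\cap H^1$ into $V'^\perp$. By (H1), the $v_s$ lie within $o(1)$ of an orthonormal basis of $V'$. Hence \eqref{eq:mobility} gives, uniformly in $h\in V$ and $g\in V^\perp\cap H^1$,
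\begin{equation}\label{eq:blocks}
\cD(h)=(1+o(1))\,\cE_\theta(h),\qquad|\cD(h,g)|\le o(1)\,\cE(h)^{1/2}\cE(g)^{1/2}.
\end{equation}
Likewise $\sum_s\eps\int_{O_s}|\nabla h|^2d\gib=(1+o(1))\cE(h)$, so the last assertion of the theorem follows from the first.

\emph{Step 3: min--max.} Let $\zeta_j'$ be the eigenvalues of $\cD$ restricted to $V$. Then $\zeta_j\le\zeta_j'\le\theta\lambda_j\to0$. As $P_\theta$ is compact, $\zeta_0,\dots,\zeta_j$ are eigenvalues of $I-P_\theta$. Let $f$ lie in the span of their eigenfunctions. On this span $P_\theta\succeq\frac12I$, so Lemma~\ref{lem:window}(b), applied to $P_\theta^{-1}f$, gives $\cE(f)\le6(a+b)\cD(f)$.

Split $f=h+g$ with $h\in V$ and $g\perp V$. Then $\cE(h)+\cE(g)\le6(a+b)\cD(f)$, and $\|g\|^2\le\cE(g)/c_0=o(\|f\|^2)$. By \eqref{eq:blocks},
\[
\cD(h)\le\cD(f)+2|\cD(h,g)|\le(1+o(1))\,\cD(f)\le(1+o(1))\,\zeta_j\|h\|^2 .
\]
These functions $h$ fill a subspace of $V$ of dimension $j+1$, so $\zeta_j'\le(1+o(1))\zeta_j$. The first relation in \eqref{eq:blocks} completes the proof.
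\end{proof}

For example, suppose that $E$ has two minima of different depths, the shallower being $x^*$, and a single saddle $z$ of index one. The Eyring--Kramers formula \citep{bgk,hkn} states that
\[
\lambda_1\sim\frac{\gamma}{2\pi}\sqrt{\frac{\det\nabla^2E(x^*)}{|\det\nabla^2E(z)|}}\;e^{-(E(z)-E(x^*))/\eps}.
\]
By Theorem~\ref{thm:kramers}, the rate $\zeta_1$ per step of thermal attention is given by the same formula with the leading factor $\gamma$ replaced by $\log(1+\theta\gamma)$. The exponent contains the exact escape energy for every $\theta\in(0,2)$.

\begin{corollary}[Sharpness of the error constant]
The constant $\frac12$ in \eqref{eq:onestep} cannot be decreased.
\end{corollary}

\begin{proof}
For the symmetric pair, $\gamma=\nu=a-1$. With $\theta=1-e^{-\dt}$, Theorem~\ref{thm:kramers} gives
\[
\lim_{n\to\infty}\frac{\zeta_1}{1-e^{-\dt\lambda_1}}=\frac{\log\big(1+\nu(1-e^{-\dt})\big)}{\nu\dt}=1-\frac{a\dt}2+O(\dt^2).
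\]
By min--max, a smaller constant in \eqref{eq:onestep} would contradict this for small $\dt$.
\end{proof}

\section{Conclusions}

At positive temperature, discrete and continuous retrieval can be compared on both sides of the escape energy, with no hypothesis on the patterns. For $\eps=1/(n\beta)$ and $a\dt<2$, thermal attention reproduces the exit probabilities of the sampled diffusion from every set, for Gibbs queries in that set, within the factor $(1-a\dt/2)^{-1}$. The step size needed for a given relative accuracy therefore does not depend on how rare the exit is or how long one waits. The two parameter ranges of the deterministic theory both reappear. Escape probabilities are correct up to constant factors for $0<\theta<2$, and for the implicit scheme when $\nu\dt<1$.

Three questions remain. The explicit scheme relies on the expansion \eqref{eq:mixture}, and we do not know an explicit scheme with the same guarantee at other temperatures. For a single query we control only the lifetime, and only in the low-temperature limit. Finally, we do not know whether one softmax evaluation per step can achieve a relative error of order $\dt^2$ uniformly in the temperature.

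\end{document}
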